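# BUY WHILE LEARNING: THE OPTIMAL PRICE OF CHOOSING AMONG PAID SYNTHETIC SOURCES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A learner with a fixed budget can buy real labels or cheaper labels from sources of unknown bias. Finding out what to buy consumes the same budget. We give a sequential policy that competes with an oracle who knows every bias and spends everything on its best linear source-and-correction recipe. The remainder is independent of the dimension and the biases, linear in the number of sources, and logarithmic in the number of recipes. For $H\ge2$ sources of relative cost $c\le1/2$ in dimension $d\ge1/c$, we determine the optimal competitive ratio against the best single stream. Up to numerical constants, it exceeds one by

$$\min\Big\{\Big(\frac H{cd}\Big)^{1/3}+\Big(\frac H{cd}\Big)^{1/2},\ \frac1c\Big\}.$$

Learning what to buy is therefore asymptotically free exactly when $H\ll cd$, and skipping all sources is rate-optimal exactly when $H\gtrsim d/c$. Committing after one pilot cannot attain the cube-root rate. For fixed $c$ and $\sqrt d\ll H\ll d$, the policy matches the oracle although no procedure can identify a good source.

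## 1 INTRODUCTION

A catalogue of simulators may contain one that makes most real labels unnecessary. It may also contain nothing useful. The buyer must pay to learn which is the case, so an acquisition method should be judged against the best use of the *whole* budget.

Anonymous (2027) studies this setting through a pilot that is reused for fitting. That paper certifies comparisons among corrections once a source bank has been bought, and bounds the risk of a selector that buys more data after the pilot. It leaves open the initial decision to buy or skip, and the existence of a universal acquisition policy. We construct such a policy, prove that its rate is optimal, and locate the point at which buying should stop.

**A worked two-source example.** Suppose that spending the whole budget on either of two sources gives variance $0.10$. The first source is unbiased and the second has squared bias $0.02$. A learner who splits the budget evenly, correctly identifies the first source and keeps only its labels has risk $0.20$. A learner who makes the same purchases and averages them has risk $0.105$.

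Money spent on an inferior source is thus wasted only in proportion to how inferior the source is. Acquisition becomes a problem of cumulative regret. Moreover, the learner needs to know only whether more of a source would move its current average toward the target. This is much cheaper to measure than the source's own error.

**What is proved.** Theorem 1 gives a dimension-free oracle inequality for every finite menu of linear recipes, with all purchases charged. Theorem 3 determines the optimal competitive ratio for equally priced sources. Its lower bound covers all sequential policies and all final estimators. Proposition 4 shows that committing after one pilot and naming one source each lose a polynomial factor.

**Relation to earlier guarantees.** When $K$ affine predictors are available without charge, competing with the best costs order $\log K$ noise units (Bellec, 2018). Buying the candidates changes this price to one linear in the number of sources. The policy draws on bandits with expert advice (Auer et al., 2002) and on bandit optimization of mixtures (Berthet & Perchet, 2017; Rezaei et al., 2025). Here the target must also be bought, the biases are unbounded, and the labels that steer the policy remain in the predictor. Appendix D gives a detailed comparison and credits the borrowed tools.

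## 2 PAID STREAMS AND A FULL-BUDGET ORACLE

There are $J=H+1$ streams with unknown means $g_0,\dots,g_H\in\mathbb R^d$. Stream $0$ is real, so $g_0=f$ is the target. Spending $s$ on stream $h$ gives a sample mean with law $N(g_h,(c_h/s)I)$. The known number $c_h>0$ is the price of a label times its noise variance.

**What a policy may do.** Counts are continuous. A policy chooses predictable spending rates $p_h(t)\ge0$ and observes

$$dX_h=p_hg_h\,dt+\sqrt{c_hp_h}\,d\omega_h,$$

where the $\omega_h$ are independent standard Brownian motions in $\mathbb R^d$. It may randomize, spends at most $B$ in total, and returns any estimator $\widehat f$. Batch policies are special cases. If $s_h$ is the amount spent on stream $h$, the likelihood is

$$\prod_h\exp\big\{\big(\langle g_h,X_h\rangle-\tfrac12s_h\|g_h\|^2\big)/c_h\big\}.\tag{1}$$

**What it is compared with.** A recipe $a\in\{1,\dots,K\}$ applies known matrices $W_{ah}$ to the sample means and adds the results. Put

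$$b_a=\sum_hW_{ah}g_h-f,\qquad k_a=\Big(\sum_h\sqrt{c_h}\|W_{ah}\|_F\Big)^2,\qquad \pi_{ah}=\frac{\sqrt{c_h}\|W_{ah}\|_F}{\sqrt{k_a}},$$

with $0/0=0$. By Cauchy–Schwarz, the recipe's best allocation gives the fraction $\pi_{ah}$ of the budget to stream $h$. Its full-budget risk and the oracle risk are

$$R_a(B)=\|b_a\|^2+k_a/B,\qquad R^*(B)=\min_aR_a(B).$$

The recipes of Anonymous (2027) apply a matrix $0\preceq W\preceq I$ to one source and $I-W$ to the real stream. Taking $W=0$ skips the sources. Recipes that combine several sources are also allowed here.

For a probability vector $\lambda$ on recipes, a subscript denotes averaging, as in $b_\lambda=\sum_a\lambda_ab_a$ and $\pi_{\lambda h}=\sum_a\lambda_a\pi_{ah}$. The symbols $C$, $\gtrsim$ and $\asymp$ involve only numerical constants.

## 3 ONE POLICY FOR EVERY CONFIGURATION OF BIASES

Write $\ell=2+\log_+(K/J)$ and $\Lambda=J\ell$. Choose $\sigma^2\ge c_0$ and $1\le M\le\sqrt J$ such that

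$$\sum_h\sqrt{c_h}\,\|W_{ah}\|_{\rm op}\le\sigma/\sqrt M\quad\text{for every }a.\tag{2}$$

The main case is $M=1$, where (2) only defines a noise scale. For the recipes of Anonymous (2027) with $c_h\le c_0$, one may take $\sigma^2=4c_0$. Larger $M$ will be used for very large catalogues.

**Theorem 1 (Universal paid acquisition).** *There are numerical constants $\varepsilon_0,C>0$ with the following property. For $0<\varepsilon\le\varepsilon_0$, Algorithm 1 spends at most $B$ and satisfies, for all $f,g_1,\dots,g_H$,*

$$\mathbb E\|\widehat f-f\|^2\le\min_a\Big\{(1+C\varepsilon)\|b_a\|^2+(1+C\varepsilon M)\frac{k_a}B\Big\}+\frac{C\sigma^2\Lambda}{M\varepsilon^2B}.\tag{3}$$

*In particular, with $M=1$ its risk is at most $(1+C\varepsilon)R^*(B)+C\sigma^2\Lambda/(\varepsilon^2B)$.*

To describe the policy, rescale so that $B=\sigma=1$, and set

$$\gamma=\varepsilon M,\quad \kappa=\frac{48\Lambda}{\varepsilon\gamma^2},\quad q=\lceil(J/M)^{2/3}\rceil,\quad\theta=\frac\varepsilon q,\quad\tau=t+\varepsilon.$$

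Let $w_a=k_a+\kappa$ and $r_{ah}=\sqrt{Mc_h}\|W_{ah}\|_{\rm op}$, so that $\sum_hr_{ah}\le1$. The regularizer is

$$\psi(\lambda)=\gamma\sum_a\big\{3w_a\lambda_a-(\kappa/J)^{1/\ell}(w_a\lambda_a)^{1-1/\ell}\big\}.$$

**Algorithm 1: buy in the direction that repairs the running average**

1. **Anchor.** Spend $\varepsilon$ on the real stream and call its sample mean $Y$.
2. **Screen coarsely.** Spend a further $\varepsilon/J$ on every stream. Let $G_a$ be recipe $a$ fitted on these purchases, with known covariance $V_a$. Set $D_a=\|G_a-Y\|^2-\operatorname{tr}V_a$.
3. **Weight.** Start with $\widehat f_0=0$ and scores $L=0$. At each $t\in[0,1]$, let $\lambda=\lambda(t)$ minimize $\langle\lambda,L\rangle+\psi(\lambda)$ over probability vectors.
4. **Buy.** Use the rates
$$p_h=(1-5\varepsilon)\pi_{\lambda h}+\varepsilon\tau^{-1/2}r_{\lambda h}+\varepsilon/J.$$
5. **Retain and score.** With $dZ_a=\sum_hW_{ah}\,dX_h/p_h$ and $v_t=(\widehat f_t-tY)/\tau$, update
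$$d\widehat f_t=\sum_a\lambda_a\,dZ_a,\qquad dL_a=2\langle v_t,dZ_a\rangle+\{(1+2\gamma)k_a+\theta D_a\}\,dt.$$
Return $\widehat f=\widehat f_1$.

*Proof idea.* The variance of the running average is essentially at most the time average of $k_\lambda$. Its squared bias is controlled by the integral of $\langle v_t,b_\lambda\rangle$. Both are linear in $\lambda$, so an online regret bound controls the final risk. A stream that is bought rarely gives noisy scores, but mainly to recipes with little weight. The total effect of this noise is therefore proportional to the number of streams. Appendix A contains the proof.

**Why the dimension disappears.** The anchor's error has squared norm of order $d/\varepsilon$. This term is common to all recipes and cancels, as in the contrast identity of Anonymous (2027). The surviving interaction between anchor noise and recipe noise is governed by $k_a$. The screening statistic receives only the small weight $\theta$. Its role is to stop the policy from fitting the anchor's noise with combinations of very biased recipes.

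**Tuning needs no information about the biases.** Let $k_{\min}=\min_ak_a$ and suppose $k_{\min}\ge\sigma^2\Lambda$. Taking $M=1$ and $\varepsilon=\varepsilon_0(\sigma^2\Lambda/k_{\min})^{1/3}$ gives

$$\mathbb E\|\widehat f-f\|^2\le\big\{1+C(\sigma^2\Lambda/k_{\min})^{1/3}\big\}R^*(B).\tag{4}$$

If the menu includes the all-real recipe, this protects the buyer against the full-budget real-only fit before anything has been purchased.

The comparator can also be a data mixture. Running each recipe on a share $\mu_a$ of the budget and averaging with weights $\mu_a$ has risk $R_\mu(B)=\|b_\mu\|^2+k_\mu/B$.

**Corollary 2 (Competing with mixtures).** *With $M=1$ and $\theta$ set to zero, Algorithm 1 has risk at most*
$$(1+C\varepsilon)\min_\mu R_\mu(B)+\frac{C\sigma^2(\Lambda+K)}{\varepsilon^2B}.$$

## 4 WHEN TO BUY AND WHEN TO SKIP

Take $c_0=1$ and $c_h=c$ for every source. Let the menu consist of the $H+1$ uncorrected streams, and write $k=cd$. Then

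$$R^*(B)=\min\Big\{\frac dB,\ \min_{h\ge1}\|g_h-f\|^2+\frac kB\Big\}.$$

The optimal competitive ratio is

$$\mathrm{CR}=\inf_{\text{policies}}\ \sup_{f,g_1,\dots,g_H}\frac{\mathbb E\|\widehat f-f\|^2}{R^*(B)}.$$

By scaling, it does not depend on $B$. Skipping every source has ratio $1/c$.

**Theorem 3 (The optimal competitive ratio).** *For all $H\ge2$, $c\le1/2$ and $k=cd\ge1$,*

$$\mathrm{CR}-1\asymp\min\big\{(H/k)^{1/3}+(H/k)^{1/2},\ 1/c\big\}.$$

There are three regimes:

- For $H\ll cd$, not knowing the biases has vanishing relative cost.
- For $cd\ll H\ll d/c$, the oracle is out of reach, but buying improves on the ratio of skipping by an unbounded factor.
- For $H\gtrsim d/c$, skipping is optimal up to a constant, even if one source is promised to be exactly unbiased.

Choosing $k$ to be a small constant times $H/\varepsilon^3$ shows that any guarantee $(1+\varepsilon)R^*+A/B$ valid in all dimensions needs $A\gtrsim H/\varepsilon^2$ for small $\varepsilon$. The remainder in Theorem 1 therefore has the optimal dependence on both $H$ and $\varepsilon$.

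*Proof idea.* Let the sources be independent perturbations of a common vector, and let the target equal one of them. Source disagreement then says nothing about which is right. If the perturbations have squared size $\rho k/B$ with $\rho\le1$, failing to find the right source costs relative risk of order $\rho$. Finding it with a real-data share $x$ requires $\rho^2kx\gtrsim H$, and that share itself costs order $x$. Balancing $x$ with $\rho$ gives the cube root. Once $x$ reaches one, the same information constraint gives the square root. Appendices B and C prove the two bounds.

## 5 THE COST OF COMMITTING OR RANKING

A *two-stage* policy buys a pilot with a fixed allocation and then chooses all remaining counts at once. It may reuse every label in any final estimator. A *naming* policy explores sequentially with budget $B$ and reports a recipe $\widehat a$, which is then run on a fresh budget $B$ without charge.

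**Proposition 4 (Two restricted protocols).** *In the setting of Theorem 3:*

*(a) Every two-stage policy has competitive ratio at least $1+C^{-1}\min\{1,(H/k)^{1/4}\}$.*

*(b) Every naming policy satisfies*
$$\sup_{f,g_1,\dots,g_H}\frac{\mathbb ER_{\widehat a}(B)}{R^*(B)}\ge\frac18\min\Big\{\frac H{32\sqrt d},\frac1c\Big\}.$$

Part (a) shows that no choice of pilot fraction gives the optimal rate. Part (b) separates prediction from assessment. For fixed small $c$ and $\sqrt d\ll H\ll d$, naming loses a factor of order $1/c$ while Algorithm 1 has ratio tending to one.

**Table 1:** Equally priced sources. The last column gives the condition for the ratio, or the cited bound on it, to tend to one.

| Result | Allowed decision | Condition |
|---|---|---|
| Anonymous (2027), Theorem 3 | One pilot, then one recipe | The bound needs $H\ll\sqrt d$ and $c\gg d^{-1/2}$ |
| Theorem 3 | Any sequential policy | $H\ll cd$ is necessary and sufficient |

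## 6 DISCUSSION

Retaining labels changes what an acquisition policy needs to learn. Purchases from an imperfect source remain useful, and the alignment of new labels with the current error is enough to direct further spending. This yields a guarantee that holds before the first purchase, and a threshold for declining the catalogue.

The results assume Gaussian noise and linear comparator recipes. The policy updates continuously, although the lower bounds also cover batch policies. Its guarantee concerns expected risk and is not an observable certificate. The constants are not optimized, and no experiments are reported. Sharpness is proved for $K=H+1$. We do not claim that the factor $\log(K/J)$ is necessary for larger menus.

## A THE ACQUISITION GUARANTEE

Measure spending in units of $B$ and vectors in units of $\sigma/\sqrt B$. Then $B=\sigma=1$ and $c_0\le1$. Assume $\varepsilon\le1/10$. Write

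$$\xi=Y-f,\qquad n=J/M,\qquad\Delta=\frac{\Lambda}{M\varepsilon^2}=\frac{n\ell}{\varepsilon^2}.$$

Thus $\operatorname{Cov}\xi\preceq I/\varepsilon$ and $\gamma\kappa=48\Delta$. Since $J\le n^2$, we have $\log(2JK)\le\ell+4\log n\le C\ell n^{1/3}$. Hence

$$q\log(2JK)\le C\varepsilon^2\Delta.\tag{5}$$

### A.1 Feasibility and the error decomposition

The total expenditure is at most $2\varepsilon+(1-5\varepsilon)+\varepsilon\int_0^1\tau^{-1/2}dt+\varepsilon\le1$.

The function $\psi$ is strictly convex, and its $a$-th partial derivative tends to $-\infty$ as $\lambda_a\to0$. The minimizer is therefore interior and depends smoothly on $L$. Because $p_h\ge\varepsilon/J$, the equations for $(\widehat f_t,L)$ have locally Lipschitz coefficients of linear growth. They have a unique solution, computed from the observations. The integrands against the Brownian motions below are bounded by a constant times $1+\|v_t\|$, so the corresponding integrals are martingales.

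Write $dZ_a=(f+b_a)\,dt+dN_a$. The martingale $N_a$ has covariance rate $\Sigma_a=\sum_hc_hW_{ah}W_{ah}^\top/p_h$. Then

$$\widehat f_t-tf=\beta_t+N_t,\qquad\beta_t=\int_0^tb_\lambda\,ds,\qquad N_t=\int_0^t\sum_a\lambda_a\,dN_a.$$

The covariance rate of $N_t$ is $\overline\Sigma=\sum_hc_hW_{\lambda h}W_{\lambda h}^\top/p_h$. The triangle inequality and Cauchy–Schwarz give

$$\operatorname{tr}\overline\Sigma\le\sum_h\frac{(\sum_a\lambda_a\sqrt{k_a}\pi_{ah})^2}{(1-5\varepsilon)\pi_{\lambda h}}\le\frac{k_\lambda}{1-5\varepsilon},\qquad\|\overline\Sigma\|_{\rm op}\le\sum_h\frac{r_{\lambda h}^2}{Mp_h}\le\frac{\sqrt\tau}\varepsilon.\tag{6}$$

We track the bounded functions

$$F(t)=\mathbb E\Big[\frac{\|\beta_t\|^2}\tau+\int_0^tk_\lambda\,ds\Big],\qquad S(t)=\theta\,\mathbb E\int_0^t\sum_a\lambda_a\|b_a\|^2ds,$$

and put $F^*=\sup_{t\le1}F(t)$. For $e_t=(\beta_t+N_t)/\tau$, (6) implies

$$\mathbb E\|e_t\|^2\le CF(t)/\tau^2.\tag{7}$$

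### A.2 The initial purchases

**Lemma 5.** *There are nonnegative random variables $\zeta_1,\zeta_2$, each of mean at most $C\Delta$, such that for all $a,h$,*

$$\theta\big|D_a-\|\xi\|^2-\|b_a\|^2\big|\le\tfrac12\theta\|b_a\|^2+\gamma k_a+\zeta_1,\tag{8}$$

$$c_h\|W_{ah}^\top\xi\|^2\le\frac2\varepsilon\Big(k_a\pi_{ah}^2+\frac{r_{ah}^2}M\zeta_2\Big).\tag{9}$$

*Proof.* Let $\eta_a=G_a-f-b_a$. It is independent of $\xi$ and has covariance $V_a=(J/\varepsilon)\sum_hc_hW_{ah}W_{ah}^\top$. Since $n/q\le\sqrt q$,

$$\|\theta V_a\|_{\rm op}\le\sqrt q,\qquad\operatorname{tr}(\theta V_a)\le\sqrt q\,Mk_a,\qquad\theta\operatorname{Cov}\xi\preceq I.$$

The left side of (8) is the absolute value of

$$2\theta\langle b_a,\eta_a-\xi\rangle+\theta\big\{\|\eta_a\|^2-\operatorname{tr}V_a-2\langle\eta_a,\xi\rangle\big\}.$$

The first term is Gaussian with variance at most $8q\theta\|b_a\|^2$. The second is a centered quadratic form in standard Gaussians. Its matrix $Q$ satisfies $\|Q\|_F^2\le3qMk_a$ and $\|Q\|_{\rm op}\le2q$. Such a form exceeds $2\|Q\|_F\sqrt x+2\|Q\|_{\rm op}x$ in absolute value with probability at most $2e^{-x}$ (Boucheron et al., 2013, Example 2.12).

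Outside probability $4e^{-x}$, the sum therefore has absolute value at most

$$4\sqrt{q\theta\|b_a\|^2x}+2\sqrt{3qMk_ax}+4qx\le\tfrac12\theta\|b_a\|^2+\gamma k_a+15qx/\varepsilon.$$

A union bound and integration give (8) with $\mathbb E\zeta_1\le Cq\log(2K)/\varepsilon$.

Gaussian concentration gives $\sqrt{\varepsilon c_h}\|W_{ah}^\top\xi\|\le\sqrt{k_a}\pi_{ah}+r_{ah}\sqrt{2x/M}$ outside probability $e^{-x}$. This yields (9) with $\mathbb E\zeta_2\le C\log(2JK)$. Now apply (5). □

### A.3 The noise retained by adaptive weights

The bias $\beta_t$ depends on both $\xi$ and $N_t$. The next lemma bounds the resulting cross terms.

**Lemma 6.** *Let $\eta$ be any of $N_t/\tau$, $(N_t-t\xi)/\tau$ and $(N_t+\varepsilon\xi)/\tau$. Then*

$$\mathbb E|\langle\eta,\beta_t\rangle|\le C\tau^{1/4}\sqrt{\Delta\{\varepsilon F(t)+S(t)\}}.$$

*Proof.* Given the initial purchases, $\langle x,N_t\rangle$ is a continuous martingale with quadratic variation at most $\tau^{3/2}\|x\|^2/\varepsilon$, by (6). Both $t^2$ and $\varepsilon^2$ are at most $\tau^{3/2}$. In all three cases it follows that

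$$\mathbb Ee^{\langle x,\eta\rangle}\le\exp\{\|x\|^2/(\varepsilon\sqrt\tau)\}\quad\text{for every fixed }x.\tag{10}$$

We use Maurey's sampling argument. Given all the data, draw $q$ independent recipes from $t^{-1}\int_0^t\lambda\,ds$, and let $\bar b$ be the average of their biases. Writing $\mathbb E'$ for expectation over this draw,

$$t\,\mathbb E'\bar b=\beta_t,\qquad t^2\,\mathbb E'\|\bar b\|^2\le\|\beta_t\|^2+\frac tq\int_0^t\sum_a\lambda_a\|b_a\|^2ds.$$

The last expression has mean at most $\tau\{F(t)+S(t)/\varepsilon\}$.

The vector $\bar b$ lies in a deterministic set of at most $K^q$ points. Let $\Gamma$ be the maximum of $|\langle\eta,x\rangle|/\|x\|$ over its nonzero points. By (10), a union bound and (5),

$$\mathbb E\Gamma^2\le\frac{Cq\log(2K)}{\varepsilon\sqrt\tau}\le\frac{C\varepsilon\Delta}{\sqrt\tau}.$$

Since $|\langle\eta,\beta_t\rangle|\le\Gamma\,(t^2\mathbb E'\|\bar b\|^2)^{1/2}$, Cauchy–Schwarz finishes the proof. □

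### A.4 Regret with shared streams

**Lemma 7.** *For every fixed probability vector $\mu$ and every $T\le1$,*

$$\mathbb E\int_0^T\langle\lambda-\mu,dL\rangle\le3\gamma k_\mu+\gamma\,\mathbb E\int_0^Tk_\lambda\,dt+C\Delta+C\varepsilon\int_0^1\frac{F(t)}{\tau^{3/2}}dt.$$

*Proof.* Concavity gives $\sum_a(w_a\lambda_a)^{1-1/\ell}\le K^{1/\ell}w_\lambda^{1-1/\ell}$. Since $(K/J)^{1/\ell}\le e$ and $w_\lambda\ge\kappa$, we have $0\le\psi(\lambda)\le3\gamma w_\lambda$. Since $\ell\ge2$,

$$\chi_a:=\frac1{\partial_a^2\psi(\lambda)}\le\frac{2\ell}\gamma\frac{\lambda_a}{w_a}\Big(\frac{Jw_a\lambda_a}\kappa\Big)^{1/\ell}\le\frac{2\ell}{\gamma\kappa}\lambda_a(J\lambda_a)^{1/\ell}.\tag{11}$$

Let $\Phi(L)=\min_\lambda\{\langle\lambda,L\rangle+\psi(\lambda)\}$. Differentiating the optimality conditions gives $\nabla\Phi=\lambda$ and

$$-\nabla^2\Phi=\operatorname{diag}(\chi)-\chi\chi^\top/\textstyle\sum_a\chi_a\preceq\operatorname{diag}(\chi).$$

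The quadratic variation rate of $L_a$ is $4v_t^\top\Sigma_av_t$. Apply Itô's formula, using $\Phi(0)\ge0$ and $\Phi(L)\le\langle\mu,L\rangle+\psi(\mu)$:

$$\int_0^T\langle\lambda-\mu,dL\rangle\le3\gamma w_\mu+2\int_0^T\sum_a\chi_av_t^\top\Sigma_av_t\,dt.\tag{12}$$

Suppose $u_{ah}\ge0$, $\sum_hu_{ah}\le1$ and $x_a\ge0$. Then

$$\sum_h\frac{\sum_a\lambda_au_{ah}^2(Jx_a)^{1/\ell}}{u_{\lambda h}}\le J\Big(1+\frac12\sum_ax_a\Big).\tag{13}$$

To see this, use $(Jx_a)^{1/\ell}\le1+Jx_a/2$. The first summand contributes at most one per stream. For the second, use $\lambda_au_{ah}\le u_{\lambda h}$ and sum over $h$.

Apply (13) with $(u_{ah},x_a)=(\pi_{ah},w_a\lambda_a/\kappa)$ and with $(r_{ah},\lambda_a)$. The two bounds in (11) and the definition of $p_h$ give, respectively,

$$\sum_{a,h}\chi_a\frac{k_a\pi_{ah}^2}{p_h}\le\frac{6\Lambda w_\lambda}{\gamma\kappa}=\frac{\varepsilon\gamma w_\lambda}8,\qquad\sum_{a,h}\chi_a\frac{r_{ah}^2}{Mp_h}\le\frac{3\Lambda\sqrt\tau}{\gamma^2\kappa}=\frac{\varepsilon\sqrt\tau}{16}.$$

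Because $v_t=e_t-(t/\tau)\xi$, (9) implies

$$c_h\|W_{ah}^\top v_t\|^2\le\frac4\varepsilon k_a\pi_{ah}^2+\frac{r_{ah}^2}M\Big(2\|e_t\|^2+\frac{4\zeta_2}\varepsilon\Big).$$

Consequently $2\sum_a\chi_av_t^\top\Sigma_av_t\le\gamma w_\lambda+\varepsilon\sqrt\tau\|e_t\|^2+\zeta_2$. Substitute this into (12), take expectations, and use (7) and $\gamma\kappa=48\Delta$. □

### A.5 Proof of Theorem 1

Fix a recipe $a$, write $R=\|b_a\|^2+k_a$, and let $\mu$ be the point mass at $a$. Terms common to all scores cancel, so the drift of $\langle\lambda-\mu,dL\rangle$ is

$$2\langle v_t,b_\lambda-b_a\rangle+(1+2\gamma)(k_\lambda-k_a)+\theta(D_\lambda-D_a).$$

By (8), its last term is at least

$$\tfrac12\theta\sum_j\lambda_j\|b_j\|^2-\tfrac32\theta\|b_a\|^2-\gamma k_\lambda-\gamma k_a-2\zeta_1.$$

Lemma 7 therefore gives

$$\mathbb E\int_0^T\{2\langle v_t,b_\lambda-b_a\rangle+k_\lambda\}dt+\tfrac12S(T)\le Tk_a+\mathcal E+C\varepsilon\int_0^1\frac{F(t)}{\tau^{3/2}}dt,\tag{14}$$

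where $\mathcal E=6\gamma k_a+2\varepsilon R+C\Delta$.

Split $v_t=\beta_t/\tau+z_t$, with $z_t=(N_t-t\xi)/\tau$. For the first part, completing a square gives

$$2\langle\beta_t/\tau,b_\lambda-b_a\rangle=\frac d{dt}\frac{\|\beta_t\|^2}\tau+\|\beta_t/\tau-b_a\|^2-\|b_a\|^2.\tag{15}$$

For the second, $\mathbb E\langle z_t,b_a\rangle=0$ and $dz_t=dN_t/\tau-(N_t+\varepsilon\xi)\,dt/\tau^2$. Integration by parts yields

$$\mathbb E\int_0^T\langle z_t,b_\lambda\rangle dt=\mathbb E\langle z_T,\beta_T\rangle+\int_0^T\mathbb E\Big\langle\frac{N_t+\varepsilon\xi}\tau,\beta_t\Big\rangle\frac{dt}\tau.$$

The function $S$ is nondecreasing and $\int_0^1\tau^{-3/4}dt\le4$. By Lemma 6, twice the absolute value of this expression is at most

$$C\sqrt{\Delta\{\varepsilon F^*+S(T)\}}\le\tfrac14\{\varepsilon F^*+S(T)\}+C\Delta.$$

Combine this with (14) and (15), enlarging the constant in $\mathcal E$:

$$F(T)+\tfrac14S(T)\le TR+\mathcal E+\varepsilon F^*+C\varepsilon\int_0^1\frac{F(t)}{\tau^{3/2}}dt.$$

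Let $U=\sup_{T\le1}\{F(T)+\frac14S(T)-TR\}$, which is finite and nonnegative. We have $F(t)\le tR+U$, $\int_0^1t\tau^{-3/2}dt\le2$ and $\int_0^1\tau^{-3/2}dt\le2/\sqrt\varepsilon$. Hence

$$U\le\mathcal E+C\varepsilon R+C\sqrt\varepsilon\,U.$$

For small enough $\varepsilon_0$, this gives $U\le C(\gamma k_a+\varepsilon R+\Delta)$.

Finally, (6) and Lemma 6 at $t=1$ give

$$\mathbb E\|\widehat f-f\|^2=\mathbb E\|\beta_1+N_1\|^2\le(1+C\varepsilon)F(1)+\tfrac14S(1)+C\Delta\le(1+C\varepsilon)(R+U)+C\Delta.$$

Since $\gamma=\varepsilon M$, this is (3). □

**Proof of Corollary 2.** Now $S=0$, and we redefine $\Delta=(\Lambda+K)/\varepsilon^2$. The vector $\beta_t$ lies in the span of $b_1,\dots,b_K$. By (10), the projection of $\eta$ onto this span has mean squared norm at most $2K/(\varepsilon\sqrt\tau)$. Cauchy–Schwarz then gives the conclusion of Lemma 6. Inequality (8) is no longer needed. The preceding proof applies to any $\mu$, with $b_\mu,k_\mu$ in place of $b_a,k_a$. □

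## B UPPER BOUNDS ON THE COMPETITIVE RATIO

Take $B=1$, so that $R^*\ge k\ge1$. Skipping has ratio at most $d/k=1/c$. If $H\le k$, apply Theorem 1 with $\sigma=M=1$, $\Lambda=2(H+1)$ and $\varepsilon=\varepsilon_0(H/k)^{1/3}$. The resulting ratio is at most $1+C(H/k)^{1/3}$.

It remains to treat $k<H\le k/c^2$. Set $M=\sqrt{H/k}$, so that $M\le\min\{\sqrt J,1/c\}$. The source-only menu satisfies (2) with $\sigma=1$. Run Algorithm 1 on this menu with half the budget and $\varepsilon=\varepsilon_0$. Its output satisfies

$$\mathbb E\|\widetilde f-f\|^2\le C\min_{h\ge1}\|g_h-f\|^2+CMk.$$

Spend the other half on a real mean $Y'\sim N(f,2I)$. Let $\widehat f$ be the projection of $\widetilde f$ onto the ball of radius $\sqrt{2d}$ around $Y'$. Then $\mathbb E\|\widehat f-f\|^2\le8d$. Projection is nonexpansive, so also

$$\|\widehat f-f\|\le\|\widetilde f-f\|+\big(\|Y'-f\|-\sqrt{2d}\big)_+.$$

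The last term has second moment at most $2$, by the Gaussian Poincaré inequality. The smaller of the two risk bounds is at most $CMR^*$. This proves the upper bound in Theorem 3. □

## C LOWER BOUNDS FOR ADAPTIVE ACQUISITION

Take $B=1$. We may assume that the policy spends its whole budget, since it can ignore extra data.

### C.1 Two filtering facts

Let two priors on the stream means have posterior mean processes $\widehat g_h$ and $\widehat g'_h$. Apply Itô's formula to the logarithms of their mixtures of (1). Up to any stopping time, the observation laws satisfy

$$\mathrm{KL}(\mathbb P\,\|\,\mathbb P')=\frac12\,\mathbb E\sum_h\int\|\widehat g_h-\widehat g'_h\|^2\,di_h,\qquad i_h=s_h/c_h.\tag{16}$$

This is the innovation form of Girsanov's formula (Liptser & Shiryaev, 2001, Chapter 7).

Suppose next that all coordinates of the means are independent under the prior, and that those of $g_h$ are $N(0,\nu)$ or uniform on $\{\pm\sqrt\nu\}$. Their posterior variances are at most $\nu$. The martingale $\widehat g_h$ thus has total quadratic variation at most $d\nu^2i_h$. Doob's inequality gives

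$$\mathbb E\sup_t\|\widehat g_h(t)\|^2\le4d\nu^2\,\mathbb Ei_h,\tag{17}$$

where $i_h$ is evaluated at the stopping time.

### C.2 One correct source among exchangeable candidates

Fix $\rho>0$ and put $\nu=\rho c$. Draw independently $g\sim N(0,\Theta I)$ and $\delta_0,\dots,\delta_H\sim N(0,\nu I)$. Set $g_h=g+\delta_h$ for $h\ge1$. Under $\mathbb P_h$ the target is $f=g_h$. Under the reference law $\mathbb P_0$ it is $f=g+\delta_0$.

Our prior chooses $A$ uniformly from $\{1,\dots,H\}$ and uses $\mathbb P_A$. Then $R^*=k$. Let $s'=1-s_0-s_A$ be the amount spent on the other sources.

After sampling, reveal $A$ and all $\delta_h$ with $h\ne A$. By (1), the posterior of $f$ is Gaussian with precision

$$s_0+\frac{s_A}c+\frac1{\nu+(\Theta^{-1}+s'/c)^{-1}}$$

per coordinate. The competitive ratio of the policy is therefore at least

$$\mathbb E\Big[\Big(cs_0+s_A+\frac{s'}{1+\rho s'}+\frac c\Theta\Big)^{-1}\Big]\ge1+\mathbb E\Big[\frac{s_0}2+\frac{\rho s'^2}{1+\rho s'}\Big]-\frac c\Theta.\tag{18}$$

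Here we used $1/x\ge2-x$ and $c\le1/2$. All estimates below are uniform in $\Theta$, which is sent to infinity at the end.

**Lemma 8 (Information is a product of two expenditures).** *Stop the policy at a time by which it has spent at most $x$ on real labels and at most $y$ on all sources together. For any events $E_h$ determined by that time,*

$$\frac1H\sum_{h=1}^H|\mathbb P_h(E_h)-\mathbb P_0(E_h)|\le\sqrt{8\rho^2kxy/H}.$$

*Proof.* Condition on $g$ and subtract it from every mean. Let $\widehat\delta_0,\widehat\delta_h$ be the posterior means under $\mathbb P_0$. Under $\mathbb P_h$, streams $0$ and $h$ have the common posterior mean

$$\widehat\delta=\frac{(\nu^{-1}+i_0)\widehat\delta_0+(\nu^{-1}+i_h)\widehat\delta_h}{\nu^{-1}+i_0+i_h}.$$

The other posterior means are unchanged. Let $I_0,I_h$ be the precisions at the stopping time, and let $m_j=\sup_t\|\widehat\delta_j\|^2$ up to that time. Then

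$$\|\widehat\delta-\widehat\delta_h\|^2\le2m_0+2\Big(\frac{I_0}{I_0+i_h}\Big)^2m_h.$$

The integral of this bound against $di_h$ is at most $2I_hm_0+2I_0m_h$. By symmetry, the same bound holds for $\int\|\widehat\delta-\widehat\delta_0\|^2di_0$. Thus (16) gives

$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_h)\le2\,\mathbb E_0(I_hm_0+I_0m_h).$$

We have $I_0\le x$ and $\sum_{h\ge1}I_h\le y/c$. By (17), the divergences sum to at most $16d\nu^2xy/c=16\rho^2kxy$. Pinsker's and Jensen's inequalities complete the proof. □

### C.3 Proof of the lower bound in Theorem 3

First take $x=\rho=\frac16\min\{1,(H/k)^{1/3}\}$ and $y=1$. Stop when real spending reaches $x$ or the budget ends. The events $E_h=\{s_0<x,\ s_h>2/3\}$, defined by the final expenditures, are disjoint and determined by that time. Lemma 8 gives

$$\mathbb P(E_A)\le1/H+1/4\le3/4.$$

Outside $E_A$, either $s_0\ge\rho$ or $s'\ge1/6$. The right side of (18) yields

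$$\mathrm{CR}-1\ge\rho/288.\tag{19}$$

This proves the lower bound when $H\le k$.

Now take $x=y=1$, $\rho=\frac1{12}\sqrt{H/k}$ and $E_h=\{s_h>1/\rho\}$. At most $\rho$ of these events occur, and $\rho/H\le1/12$ because $k\ge1$. Lemma 8 gives $\mathbb P(E_A)\le1/2$. The left side of (18) yields

$$\mathrm{CR}\ge\frac1{2(c+2/\rho)}\ge\frac1{50}\min\big\{\sqrt{H/k},1/c\big\}.$$

For $H>k$, use this bound when the minimum is at least $100$, and use (19) otherwise. □

### C.4 Proof of Proposition 4

(a) Let $P$ be the total pilot expenditure. Final expenditures are at least pilot expenditures. Averaged over $A$, at least half of the source pilot goes to sources other than $A$. Letting $\rho\to\infty$ in (18) shows that the ratio exceeds one by at least $P/2$.

The disjoint events $E_h=\{s_h>2/3\}$ are determined at the end of the pilot. Apply Lemma 8 with $x=y=P$ and $\rho=\min\{1,\sqrt{H/k}/(12P)\}$. With probability at least $1/4$, we have $s_0+s'\ge1/3$. By (18), the excess is at least $\rho/288$. Finally,

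$$\max\{P/2,\rho/288\}\gtrsim\min\{1,(H/k)^{1/4}\}.$$

(b) Let $f=0$, $\rho=H/(32\sqrt d)$ and $\nu=\rho c$. Under $\mathbb P_0$, draw the source means independently and uniformly from $\{\pm\sqrt\nu\}^d$. Under $\mathbb P_h$, replace $g_h$ by zero.

The events $E_h=\{\widehat a\ne h,\ s_h<4/H\}$ have average $\mathbb P_0$-probability at least $1-1/H-1/4\ge1/4$. To compare the two laws on $E_h$, stop when spending on source $h$ reaches $4/H$. By (16) and (17), the divergence is at most $32d\rho^2/H^2=1/32$. The total variation distance is thus at most $1/8$.

Some $h$ therefore has $\mathbb P_h(E_h)\ge1/8$. Under this law $R^*=k$, while on $E_h$ we have $R_{\widehat a}\ge\min\{\rho k,d\}$. □

## D COMPARISON WITH EARLIER THEOREMS

**Paid selection after a pilot.** The recipes, their optimal allocations and the full-budget oracle come from Anonymous (2027, Appendix B.4), extended here to several sources per recipe. With pilot cost $P$, that paper's Theorem 3 contains a term of order $(\sum_hc_h)\sqrt{d\log K}/P$. Relative to $cd/B$, this term is at least of order $(1+cH)/(c\sqrt d)$, which gives the conditions in Table 1. Theorem 3 above needs only the weaker condition $H\ll cd$ and proves it necessary. Proposition 4(a) shows that sharper constants for a one-pilot protocol could not recover the optimal rate.

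**Aggregation and budgeted design.** Tsybakov (2003), Bellec (2018) and Peng (2026) study optimal aggregation when the observations are already given. Harding et al. (2026) obtain minimax sampling plans for costly sources that differ in group composition. Xu et al. (2022) use an explore-then-commit strategy for multifidelity estimation. Gupta & Li (2026) switch among biased gradient oracles, using a trusted oracle for certification. To our knowledge, none of these works determines the competitive ratio for sequential acquisition under unrestricted unknown biases.

**Bandit optimization of mixtures.** Agrawal & Devanur (2014) and Berthet & Perchet (2017) optimize convex functions of average outcomes or sampling proportions. Rezaei et al. (2025) apply this view to mixtures of generative models, with bounded kernel scores and a supplied reference distribution. Cube-root rates also arise when bandit observations must be bought (Seldin et al., 2014). In our model the information about the correct source is a product of real and synthetic expenditure (Lemma 8), and this product determines both exponents in Theorem 3.

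**Borrowed tools.** Sharing observations among recipes follows EXP4 (Auer et al., 2002). The power regularizer follows Audibert & Bubeck (2009), with the exponent tuned as in Kale (2014). Its recipe-dependent scaling is in the spirit of Bubeck et al. (2017). Identity (15) is a continuous-time version of the primal–dual argument of Abernethy & Wang (2017). Lemma 6 uses Maurey's method (Pisier, 1981), and the small screening penalty plays the role of the $Q$-aggregation penalty in Bellec (2018). Scoring data by alignment with a target gradient is an established practical idea (Fan et al., 2024). Theorems 1 and 3 show that a policy of this kind is rate-optimal when every label is charged.
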